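# Sharp Worst-Case Exponents of the Boundary Penalty Error for Deep Ritz Methods on Bi-Lipschitz Images of the Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Ritz methods impose a Dirichlet condition through a boundary penalty with parameter $\lambda$. The known $H^1$ bounds for the resulting error are $O(\lambda^{-1})$ on smooth domains and the cube, and $O(\lambda^{-1/2})$ on domains bounded by Lipschitz graphs. We show that both can fail on bi-Lipschitz images of the cube, even for constant data, and we determine the worst-case exponent. In the plane it is $\tau/2<0.46$, where $\tau$ solves $B_{\mathcal S}(-\tau)=1-\tau$ and $B_{\mathcal S}$ is the universal integral means spectrum of conformal maps. Every smaller exponent holds uniformly over all simply connected planar domains with finite boundary length and diameter at most 2. Every larger exponent fails on some bi-Lipschitz image of the square. In dimension $d\ge3$, every positive exponent fails on some bi-Lipschitz image of the cube. The upper bound rests on a weighted estimate for the Green function, and the lower bounds on a self-similar deformation of one face of the cube.

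## 1 Introduction

Elliptic equations often have to be solved on domains with complicated boundaries, where a fitted mesh is expensive to build. Neural network solvers are attractive in this situation, since they only need sample points in the domain and on its boundary. It is therefore useful to know which parts of their error analysis survive when the boundary is rough.

The deep Ritz method (DRM) [10] minimizes the energy of the equation over a class of networks. A zero Dirichlet condition is usually imposed by adding $\frac\lambda2\int_{\partial\Omega}u^2$ to the energy, as in the finite element method with penalty [2]. The network then approximates the solution $u_\lambda^*$ of a Robin problem instead of the Dirichlet solution $u^*$. The distance between these two functions dictates how large $\lambda$ must be.

### 1.1 Related works and contributions

Hong, Siegel and Xu [14] bounded $\|u_\lambda^*-u^*\|_{H^1(\Omega)}$ by $O(\lambda^{-1/2})$, and Müller and Zeinhofer [17] obtained $O(\lambda^{-1})$ under regularity hypotheses. Duan, Jiao, Lai, Lu, Quan and Yang [9] pose the problem on a bounded open set and then take the unit cube without loss of generality. They state the rate $O(\lambda^{-1})$ with no further assumption [9, Theorem 4], and their rule for choosing $\lambda$ depends on it. Their proof uses an $H^1$ extension of $\partial_nu^*$.

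If the boundary is locally a Lipschitz graph, then $\partial_nu^*\in L^2(\partial\Omega)$ [15], which still gives $O(\lambda^{-1/2})$. Finer asymptotics for eigenvalues and energies are found in [4, 18].

We do not dispute the estimate of [9] on the cube. We ask what remains of it when the cube is deformed. Let $\tau$ be the root of $B_{\mathcal S}(-\tau)=1-\tau$, with $B_{\mathcal S}$ as defined in Section 2. Our contributions are the following.

- We prove an upper bound that needs no boundary regularity beyond finite length, see Theorem 2. If $\Omega\subset\mathbb R^2$ is simply connected, with finite boundary length and diameter at most 2, then for $0<t<\tau$ and $\lambda\ge1$,
$$\|u_\lambda^*-u^*\|_{H^1(\Omega)}\le C_t\lambda^{-t/2}\|f\|_{L^2(\Omega)},$$
where $f$ is the source term. The constant depends only on $t$.

- We show that the exponent is sharp, see Theorem 3. For every $t>\tau$ there is a bi-Lipschitz image of the square on which, for $-\Delta u=1$,
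$$\|u_\lambda^*-u^*\|_{H^1(\Omega)}\ge c\lambda^{-t/2}\qquad\text{for all }\lambda\ge1.$$
On one fixed Jordan domain of finite perimeter, this error is $\lambda^{-\tau/2+o(1)}$.

- For $d\ge3$ and every $t>0$, we obtain the same lower bound on a bi-Lipschitz image of the cube, see Theorem 3. On one fixed topological cube of finite surface area, the error has no algebraic rate.

- We locate the exponent in the interval $0.35<\tau/2<0.46$, see Theorem 4. The recent preprint [3] improves the lower end to $\sqrt2-1$. Thus the penalty that guarantees a penalty error of order $\varepsilon$ on all the planar domains above is $\lambda=\varepsilon^{-2/\tau+o(1)}$, with $2/\tau>2.17$.

The closest earlier work is that of David, Decio, Engelstein, Filoche, Mayboroda and Michetti [7, Theorem 1.3]. For a class of prefractal domains in dimension $d\ge3$, they compare the difference between the Robin and Dirichlet fluxes with a quadratic sum of harmonic measures. A relation of this kind was proposed in physics by Halsey and Leibig [12]. The constants in [7] depend on the geometry, and the size of the sum is left undetermined. Here we solve the corresponding extremal problem over domains. We also show that the slowest rates do not require a boundary of fractional dimension.

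Several of our tools have precedents. The barrier in Lemma 3 is a strong barrier in the sense of Ancona [1]. Lemma 4 improves the boundary decay that Davies [8] derived from Hardy's inequality, which corresponds to $t=1/2$ on simply connected planar domains. Iterating a nearly extremal conformal map is the idea of fractal approximation, due to Carleson and Jones [5] and Makarov [16]. We iterate on a set sparse enough for the limit to stay bi-Lipschitz. The obstacles in Lemma 8 have the critical size familiar from homogenization [6]. The spectrum has also been applied recently to harmonic extension on chord-arc domains [21].

Section 2 fixes the setting and recalls some classical facts. Section 3 proves the upper and lower bounds and derives the convergence rate. Section 4 concludes, and two auxiliary lemmas are proved in the Appendix.

## 2 Preliminaries

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain with $\mathcal H^{d-1}(\partial\Omega)<\infty$. We assume $f\in L^2(\Omega)$, $0\le w\in L^\infty(\Omega)$ and $\lambda\ge1$. Let $u^*\in H_0^1(\Omega)$ be the weak solution of
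$$-\Delta u+wu=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .$$

Networks are locally Lipschitz functions on $\mathbb R^d$. Accordingly, let $V$ be the closure of
$$\{(v|_\Omega,v|_{\partial\Omega}):v\in\operatorname{Lip}(\mathbb R^d)\}$$
in $H^1(\Omega)\times L^2(\partial\Omega)$. We denote the two components of an element by $v$ and $Tv$. The space $V$ contains $H_0^1(\Omega)$, with $Tv=0$. On a bi-Lipschitz image of the cube, $V=H^1(\Omega)$ and $T$ is the usual trace. Put
$$a(u,v)=\int_\Omega(\nabla u\cdot\nabla v+wuv),\qquad a_\lambda(u,v)=a(u,v)+\lambda\int_{\partial\Omega}Tu\,Tv\,d\mathcal H^{d-1},$$
$$\|v\|_\lambda^2=a_\lambda(v,v),\qquad \mathcal L_\lambda(v)=\tfrac12\|v\|_\lambda^2-\langle f,v\rangle_{L^2(\Omega)}.$$
We write $\delta(x)=\operatorname{dist}(x,\partial\Omega)$, $\Omega_r=\{x\in\Omega:\delta(x)<r\}$ and $B_R=B(0,R)$.

**Lemma 1.** *Let $v\in V$.*

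1. *We have $\|v\|_{H^1(\Omega)}\le C\|v\|_\lambda$, where $C$ depends only on an upper bound for $\operatorname{diam}\Omega$.*
2. *If $d=2$ and $\Omega$ is simply connected, then $\|v\|_{L^2(\Omega_{1/\lambda})}\le C\lambda^{-1}\|v\|_\lambda$ with an absolute constant $C$.*

*Proof.* See Appendix A.1. ∎

Hence $\mathcal L_\lambda$ has a unique minimizer $u_\lambda^*\in V$, and
$$\mathcal L_\lambda(v)-\mathcal L_\lambda(u_\lambda^*)=\tfrac12\|v-u_\lambda^*\|_\lambda^2.\tag{1}$$

**Conformal maps.** Let $\mathcal S$ be the class of univalent functions $\phi$ on the unit disc $\mathbb D$ with $\phi(0)=0$ and $\phi'(0)=1$. Set $\rho_\phi(z)=(1-|z|^2)|\phi'(z)|$. The Koebe estimates [19, Chapter 1] give
$$\rho_\phi(z)\ge\frac{(1-|z|)^2}{4},\qquad|\nabla\log\rho_\phi(z)|\le\frac4{1-|z|^2},\qquad|\phi(z)|\ge\frac{|z|}4.\tag{2}$$
The conformal radius of a simply connected domain is defined by $\rho(\Phi(z))=(1-|z|^2)|\Phi'(z)|$, where $\Phi$ is any Riemann map onto it. It satisfies
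$$\delta\le\rho\le4\delta,\qquad|\nabla\rho|\le4,\qquad\Delta\log\rho=-4\rho^{-2}.\tag{3}$$

The integral means spectrum of $\phi$ and the universal spectrum are
$$\beta_\phi(p)=\limsup_{R\uparrow1}\frac{\log\int_0^{2\pi}|\phi'(Re^{i\theta})|^p\,d\theta}{-\log(1-R)},\qquad B_{\mathcal S}(p)=\sup_{\phi\in\mathcal S}\beta_\phi(p).$$
The function $B_{\mathcal S}$ is finite, convex and nonnegative, and $B_{\mathcal S}(0)=0$ [13]. The integral means are nondecreasing in $R$, so for $0<t<1$,
$$\beta_\phi(-t)<1-t\ \Longrightarrow\ \int_{\mathbb D}\rho_\phi^{-t}<\infty\ \Longrightarrow\ \beta_\phi(-t)\le1-t.\tag{4}$$

**Definition 1.** Let $M_t=\sup_{\phi\in\mathcal S}\int_{\mathbb D}\rho_\phi^{-t}$ and $\tau=\sup\{t\ge0:M_t<\infty\}$. Set $\tau_2=\tau$, and $\tau_d=0$ for $d\ge3$.

By Hölder's inequality, $M_t<\infty$ for $0\le t<\tau$. Theorem 4 will show that this $\tau$ is the number described in the introduction.

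**Lemma 2.** *We have $1/2\le\tau<0.92$.*

*Proof.* See Appendix A.2. ∎

**Superharmonic functions.** We use two standard facts about a nonnegative superharmonic function $v$ on a connected open set $O$.

- **(H1)** If $K_1\subset O$ is a closed ball and $K_2\subset O$ is compact, then $\min_{K_2}v\ge c\min_{K_1}v$. The constant $c>0$ depends only on $(O,K_1,K_2)$ up to similarity.
- **(H2)** If $B(y,R)\subset O$ and $v\ge m$ on $\overline B(y,R/2)$, then $v(x)\ge c_d\,m\,(1-|x-y|/R)$ on $B(y,R)$.

They follow from the weak Harnack inequality and from comparison with a radial harmonic function. Let
$$\mathbb H=\{x_d>0\},\qquad\Sigma=\mathbb H\cap(B_3\setminus\overline B_1),\qquad K=\overline B(2e_d,1/2).$$
For $O=\Sigma$, the two facts give a constant $c_0=c_0(d)>0$ such that
$$v(x)\ge c_0\,x_d\min_Kv\qquad\text{for }x\in\mathbb H,\ \tfrac32\le|x|\le\tfrac52.\tag{5}$$

## 3 Error Analysis

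Define the residual of the Dirichlet solution and the squared energy error by
$$\ell(v)=\langle f,v\rangle_{L^2(\Omega)}-a(u^*,v),\qquad E(\lambda)=\|u_\lambda^*-u^*\|_\lambda^2.$$
The functional $\ell$ vanishes on $H_0^1(\Omega)$. The following theorem reduces both the upper and the lower bounds to estimates of $\ell$.

**Theorem 1.** *Let $e=u_\lambda^*-u^*$. Then $a_\lambda(e,v)=\ell(v)$ for all $v\in V$, and*
$$E(\lambda)=\sup_{v\ne0}\frac{\ell(v)^2}{\|v\|_\lambda^2}=\max_{v\in V}\big(2\ell(v)-\|v\|_\lambda^2\big)=\langle f,e\rangle_{L^2(\Omega)}.\tag{6}$$
*In particular, $E$ is nonincreasing. For $1\le\mu\le\lambda$,*
$$a(e,e)\ge\frac\mu\lambda\Big(E(\lambda)-\frac\mu\lambda E(\mu)\Big).\tag{7}$$

*Proof.* The Euler equation for $u_\lambda^*$ and $Tu^*=0$ give $a_\lambda(e,\cdot)=\ell$. This implies the first two equalities in (6). Since $a(u^*,e)=\ell(u^*)=0$, we also have $E(\lambda)=\ell(e)=\langle f,e\rangle_{L^2(\Omega)}$.

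Put $k=\lambda/\mu$ and test the maximum for $E(\mu)$ with $v=ke$. Using $\lambda\|Te\|_{L^2(\partial\Omega)}^2\le E(\lambda)$, we get
$$E(\mu)\ge2kE(\lambda)-k^2a(e,e)-kE(\lambda),$$
which is (7). ∎

### 3.1 Upper bound in the plane

In this subsection $\Omega\subset\mathbb R^2$ is simply connected and $\operatorname{diam}\Omega\le2$. Let $G_y$ be the Dirichlet Green function of $-\Delta$ with pole $y$. For $0<t<1$ put
$$[v]_t=\|\rho^{-1-t/2}v\|_{L^2(\Omega)}.$$
Choose $\phi\in\mathcal S$ such that $y+\rho(y)\phi$ maps $\mathbb D$ onto $\Omega$. A change of variables gives
$$[G_y]_t^2=\rho(y)^{-t}\int_{\mathbb D}\frac{\log^2|z|}{4\pi^2(1-|z|^2)^2}\,\rho_\phi^{-t}\le C\rho(y)^{-t}\Big(1+\int_{\mathbb D}\rho_\phi^{-t}\Big),\tag{8}$$
where (2) is used on $|z|\le1/2$. This bound degenerates as the pole approaches the boundary. Away from the pole, the degeneration can be removed.

**Lemma 3.** *For $0<t<\tau$, $y\in\Omega$ and $R>0$,*
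$$\big[G_y\mathbf 1_{\Omega\setminus B(y,R)}\big]_t\le C_tR^{-t/2}.$$

*Proof.* By (8), $[G_z]_t\le C_t\rho(z)^{-t/2}$ for all $z\in\Omega$. This settles the case $\delta(y)\ge R$, so assume $\delta(y)<R$.

By (3),
$$-\Delta\rho^{1/8}=\Big(\frac12-\frac{|\nabla\rho|^2}{64}\Big)\rho^{-15/8}\ge\frac14\rho^{-15/8}.$$
Thus $\min(\rho,8R)^{1/8}$ is positive and superharmonic. It dominates the Green potential of its Riesz measure, so
$$\int_{\{\rho<8R\}}G_y\,\rho^{-15/8}\le4(8R)^{1/8}.$$
Since $1+t/2<15/8$, it follows that
$$\int_{\{\rho<8R\}}G_y\,\rho^{-1-t/2}\le CR^{1-t/2}.\tag{9}$$

Take a smooth $\chi$ that vanishes on $B(y,R/2)$ and equals 1 outside $B(y,R)$, with $|\nabla\chi|\le C/R$ and $|\Delta\chi|\le C/R^2$. Then $\chi G_y\in H_0^1(\Omega)$, and
$$q:=-\Delta(\chi G_y)=-2\nabla\chi\cdot\nabla G_y-G_y\Delta\chi\in L^2(\Omega).$$
The function $q$ vanishes unless $R/2\le|x-y|\le R$. At such a point, $\delta(x)<2R$ and $\rho(x)<8R$. Moreover, $G_y$ is positive and harmonic in $B(x,\delta(x)/4)$, so $|\nabla G_y(x)|\le CG_y(x)/\delta(x)$. Therefore
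$$|q|\le\frac{CG_y}{R\rho}\mathbf 1_{\{\rho<8R\}}.$$
We have $\chi G_y=\int_\Omega G_z\,q(z)\,dz$. Minkowski's inequality and (9) now give
$$[\chi G_y]_t\le\int_\Omega[G_z]_t\,|q(z)|\,dz\le\frac{C_t}R\int_{\{\rho<8R\}}G_y\,\rho^{-1-t/2}\le C_tR^{-t/2}.\qquad∎$$

**Lemma 4.** *For $0<t<\tau$ we have $[u^*]_t\le C_t\|f\|_{L^2(\Omega)}$. Consequently, for all $r>0$,*
$$\|u^*\|_{L^2(\Omega_r)}\le C_tr^{1+t/2}\|f\|_{L^2(\Omega)}.$$

*Proof.* Since $w\ge0$, the maximum principle gives $|u^*(x)|\le\int_\Omega G_y(x)|f(y)|\,dy$. Also $\int_\Omega|x-y|^{-1}dy\le4\pi$. By the Cauchy–Schwarz inequality,
$$u^*(x)^2\le4\pi\int_\Omega G_y(x)^2\,|x-y|\,f(y)^2\,dy.$$
For fixed $y$, split $\Omega$ into the sets $2^{-k}\le|x-y|<2^{1-k}$, $k\ge0$. Lemma 3 gives
$$\int_\Omega\rho(x)^{-2-t}G_y(x)^2|x-y|\,dx\le C_t\sum_{k\ge0}2^{-k(1-t)}\le C_t.$$
Fubini's theorem proves the first claim. The second follows from $\rho\le4\delta$. ∎

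**Theorem 2.** *Let $\Omega\subset\mathbb R^2$ be simply connected, with $\mathcal H^1(\partial\Omega)<\infty$ and $\operatorname{diam}\Omega\le2$. For $0<t<\tau$ and $\lambda\ge1$,*
$$\|u_\lambda^*-u^*\|_{H^1(\Omega)}^2\le CE(\lambda)\le C_t\lambda^{-t}\|f\|_{L^2(\Omega)}^2,\qquad\|u_\lambda^*-u^*\|_{L^2(\Omega)}\le C_t\lambda^{-t}\|f\|_{L^2(\Omega)}.$$
*The constants do not depend on $\Omega$, $w$, $f$ or $\lambda$.*

*Proof.* Normalize $\|f\|_{L^2(\Omega)}=1$. Put $r=1/\lambda$, $\eta=(1-\delta/r)_+$ and
$$X^2=\int_\Omega\eta^2\big(|\nabla u^*|^2+w|u^*|^2\big).$$
Testing the equation with $\eta^2u^*$ gives
$$X^2\le(1+2X/r)\,\|u^*\|_{L^2(\Omega_r)}.$$
By Lemma 4, $X\le C_tr^{t/2}$.

If $v$ is Lipschitz, then $(1-\eta^2)v\in H_0^1(\Omega)$. Hence
$$\ell(v)=\ell(\eta^2v)=\int_\Omega f\eta^2v-\int_\Omega\eta^2(\nabla u^*\cdot\nabla v+wu^*v)-2\int_\Omega\eta v\,\nabla\eta\cdot\nabla u^*.$$
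By the second part of Lemma 1,
$$|\ell(v)|\le(1+2X/r)\|v\|_{L^2(\Omega_r)}+X\|v\|_\lambda\le C_tr^{t/2}\|v\|_\lambda.$$
Density and (6) give $E(\lambda)\le C_t\lambda^{-t}$. The first part of Lemma 1 gives the $H^1$ bound.

Finally, $f\mapsto u_\lambda^*-u^*$ is a bounded symmetric operator on $L^2(\Omega)$. By (6) its quadratic form is $E(\lambda)$, so its norm is at most $C_t\lambda^{-t}$. ∎

### 3.2 Lower bound for self-similar boundaries

Our examples are built from a deformation of the half-space that leaves some small boundary pieces flat. The deformation is then repeated on each of those pieces.

**Definition 2.** Let $0<t<1$. A *$t$-pattern* in $\mathbb R^d$ consists of a bi-Lipschitz homeomorphism $F$ of $\mathbb R^d$ that equals the identity outside $B_1$, together with points $p_j\in\partial\mathbb H$, similarities $A_j$ of ratio $r_j$, and numbers $g_j>0$, for $1\le j\le N$. We require the following.

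- **(P1)** The balls $A_j(\overline B_3)$ are pairwise disjoint and lie in $B_1$, and $F(p_j+r_jx)=A_j(x)$ for $x\in B_3$.
- **(P2)** Every nonnegative superharmonic function $v$ on
$$U=(F(\mathbb H)\cap B_3)\setminus\bigcup_jA_j(\overline B_1)$$
satisfies $\min_{A_j(K)}v\ge g_j\min_Kv$ for all $j$.
- **(P3)** $\sum_jg_j^2\,r_j^{d-2-t}\ge1$.

Note that $U$ contains $\Sigma$ and each $A_j(\Sigma)$. By (P1), $F$ is an isometry on each ball $B(p_j,3r_j)$. For this reason iteration does not increase the bi-Lipschitz constant.

**Lemma 5.** *Given a $t$-pattern, there is a bi-Lipschitz homeomorphism $F_\infty$ of $\mathbb R^d$ that equals $F$ outside $\bigcup_jB(p_j,r_j)$ and satisfies*
$$F_\infty(p_j+r_jx)=A_j(F_\infty(x))\qquad\text{for }x\in B_3.$$

*Proof.* Let $F$ be $L$-bi-Lipschitz and put $F_0=\mathrm{id}$. Define $F_{n+1}(p_j+r_jx)=A_j(F_n(x))$ for $x\in B_1$, and $F_{n+1}=F$ elsewhere. By induction, each $F_n$ is a homeomorphism equal to the identity outside $B_1$.

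A map that is $L$-Lipschitz on each of finitely many closed sets covering $\mathbb R^d$ is $L$-Lipschitz. Applying this to $F_n$ and $F_n^{-1}$ shows inductively that $F_n$ is $L$-bi-Lipschitz. Since $r_j<1/3$, we have $\|F_{n+1}-F_n\|_\infty\le2\cdot3^{-n}$. The uniform limit has the stated properties. ∎

We say that $\Omega$ *carries* the pattern if $\Omega\cap A(B_3)=A(F_\infty(\mathbb H)\cap B_3)$ for some similarity $A$. For a word $\omega=j_1\cdots j_n$, $n\ge0$, put
$$A_\omega=A\circ A_{j_1}\circ\cdots\circ A_{j_n},\qquad r_\omega=r_{j_1}\cdots r_{j_n},\qquad g_\omega=g_{j_1}\cdots g_{j_n}.$$
Lemma 5 gives $\Omega\cap A_\omega(B_3)=A_\omega(F_\infty(\mathbb H)\cap B_3)$. In particular, $A_\omega(U)\subset\Omega$. The shells $A_\omega(B_3\setminus\overline B_1)$ are pairwise disjoint, and inside each of them $\Omega$ coincides with $A_\omega(\mathbb H)$. Repeated use of (P2) shows that every nonnegative superharmonic $v$ on $\Omega$ satisfies
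$$\min_{A_\omega(K)}v\ge g_\omega\min_{A(K)}v.\tag{10}$$

**Lemma 6.** *Suppose that $\Omega\subset\{0<x_1<1\}$ carries a $t$-pattern, that $f=1$, and that $0\le w\le1$. Then there is $c>0$ such that $E(\lambda)\ge c\lambda^{-t}$ for all $\lambda\ge1$.*

*Proof.* By comparison, $0\le u^*\le x_1(1-x_1)/2\le1/8$. Hence $7/8\le-\Delta u^*\le1$. It follows that $u^*$ is positive and superharmonic. It is also locally $C^1$ and $H^2$ up to the flat parts of the boundary. By (10) and (5),
$$u^*(A_\omega x)\ge c\,g_\omega x_d\qquad\text{for }x\in\mathbb H,\ \tfrac32\le|x|\le\tfrac52.$$

Fix a nonnegative $\xi\in C_c^\infty(B(2e_1,1/2))$ with $\xi(2e_1)>0$, and put $\xi_\omega=\xi\circ A_\omega^{-1}$. Green's formula and scaling give
$$\ell(\xi_\omega)=-\int_{\partial\Omega}\xi_\omega\,\partial_nu^*\ge c\,g_\omega r_\omega^{d-2},\qquad\|\xi_\omega\|_\lambda^2\le Cr_\omega^{d-2}(1+\lambda r_\omega).$$

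Let $\mathcal C$ be the set of words with $r_\omega\le1/\lambda$ that have no proper prefix with this property. It is obtained from the empty word by finitely many replacements of a word by its $N$ children. By (P3), no replacement decreases the sum of $g_\omega^2r_\omega^{d-2-t}$. Thus this sum over $\mathcal C$ is at least 1. Also $r_\omega\ge\lambda^{-1}\min_jr_j$ on $\mathcal C$.

The functions $\xi_\omega$ have disjoint supports, so they are orthogonal for $a_\lambda$. Theorem 1 and Bessel's inequality yield
$$E(\lambda)\ge\sum_{\omega\in\mathcal C}\frac{\ell(\xi_\omega)^2}{\|\xi_\omega\|_\lambda^2}\ge c\sum_{\omega\in\mathcal C}g_\omega^2r_\omega^{d-2}\ge c\lambda^{-t}.\qquad∎$$

### 3.3 Patterns in the plane

**Lemma 7.** *For every $t\in(\tau,1)$ there is a $t$-pattern in $\mathbb R^2$.*

*Proof.* All constants $c,C$ in this proof are absolute.

*Step 1: selection of points.* Fix $s\in(\tau,t)$. There are arbitrarily small $r>0$ for which some $\phi\in\mathcal S$ satisfies
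$$|\{z\in\mathbb D:\rho_\phi(z)<r\}|>r^s.$$
Otherwise $M_{s'}$ would be finite for all $s'<s$, contrary to the definition of $\tau$. Take such a pair $(r,\phi)$ with $r$ small.

The ring $1-|z|<r$ has area less than $2\pi r<r^s/2$. The rest of the disc is covered by $O(\log(1/r))$ dyadic rings $h/2<1-|z|\le h$. One of them contains a part of $\{\rho_\phi<r\}$ of area at least $cr^s/\log(1/r)$. By (2), $h\le4\sqrt r$, so we may assume $h\le1/100$.

After rotating $\phi$, at least a quarter of this part lies in the sector $\pi/4\le\arg z\le3\pi/4$. Choose a maximal $3h$-separated set $\theta_1,\dots,\theta_N$ among the arguments of its points in that sector, and put $z_j=(1-h)e^{i\theta_j}$. The discs $B(z_j,h)$ are disjoint. By (2) and maximality,
$$\rho_\phi(z_j)\le Cr,\qquad Nh^2\ge\frac{cr^s}{\log(1/r)}.$$
Since $Nh\le C$, the second inequality gives $h\ge cr^s/\log(1/r)$, and hence $N\le Cr^{-s}\log(1/r)$. Along our sequence $r\to0$, therefore,
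$$Nr\to0,\qquad Nh^2r^{-t}\to\infty.\tag{11}$$

*Step 2: a flattening operation.* Let $\Psi\in\mathcal S$ and $0\le k\le1/2$. Put
$$P=\{\zeta\in\mathbb D:\operatorname{Im}\zeta>k|\zeta|^2\},\qquad Y=\{\zeta\in\mathbb D:\operatorname{Im}\zeta>|\operatorname{Re}\zeta|\}\subset P.$$
Near 0, both $\Psi$ and $\Psi^{-1}$ have the form $x+O(|x|^2)$, with derivative $1+O(|x|)$, uniformly over $\mathcal S$. So there is an absolute $\epsilon\in(0,1/100)$ such that the square $Q=(-\epsilon,\epsilon)^2$ has the following properties.

- We have $\overline Q\subset\Psi(B_{1/4})$.
- The maps $\Psi$ and $\Psi^{-1}$ move each $x\in Q$ by at most $|x|/100$.
- The set $\Psi(P)\cap Q$ is the part of $Q$ above the graph of a smooth function $\gamma$ with $\gamma(0)=0$ and $|\gamma'|\le1/10$.

To *flatten* means to replace $\gamma$ by $\chi\gamma$. Here $0\le\chi\le1$ is smooth, vanishes for $|x_1|\le\epsilon/2$, and equals 1 for $|x_1|\ge3\epsilon/4$. The new domain coincides with $\mathbb H$ in $B_{\epsilon/2}$. Only points of $Q$ with $|x_2|\le|x_1|/10$ are affected, so the new domain still contains $\Psi(Y)$.

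*Step 3: the deformed half-plane.* Let $D=\mathbb H\cap B_{1-h}$ and $\psi=-\epsilon/(4\phi)$. Define
$$\kappa_j=ihe^{i\theta_j}\psi'(z_j),\qquad\Psi_j(\zeta)=\frac{\psi(z_j+ihe^{i\theta_j}\zeta)-\psi(z_j)}{\kappa_j}.$$
Then $\Psi_j\in\mathcal S$. In the coordinate $\zeta$, the set $D\cap B(z_j,h)$ is $P$ with $k=h/(2-2h)$.

Flatten $\phi(D)$ at 0, using $\Psi=\phi$ and $k=0$. Apply the map $x\mapsto-\epsilon/(4x)$, which preserves $\mathbb H$. Then flatten at each $\psi(z_j)$, using $\Psi_j$ in the coordinate $(x-\psi(z_j))/\kappa_j$. These changes take place in the disjoint sets $\psi(B_{1/4})$ and $\psi(B(z_j,h/4))$.

The result is a domain $W$ that coincides with $\mathbb H$ outside $\overline B_{1/2}$. Its boundary is a simple piecewise smooth curve without cusps. Put
$$A_j(x)=\psi(z_j)+\tfrac\epsilon8\kappa_jx,\qquad r_j=\tfrac\epsilon8|\kappa_j|.$$
Then $W\cap A_j(B_4)=A_j(\mathbb H\cap B_4)$, and the discs $A_j(B_4)$ are disjoint. The last inequality in (2) shows that they lie in $B_{1/2}$ and that $r_j\le C\rho_\phi(z_j)\le Cr$.

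*Step 4: the map $F$.* By (11) we may assume $\sum_jr_j<1/3$. Choose disjoint discs $\overline B(p_j,3r_j)\subset B_1$ centred on the real axis, in the order in which $\partial W$ visits the discs $A_j(B_3)$.

Define $F$ as the identity outside $B_1$, and by $F(p_j+r_jx)=A_j(x)$ for $x\in\overline B_3$. Map the remaining segments of $[-1,1]$ at constant speed onto the corresponding arcs of $\partial W$.

It remains to define $F$ in two Jordan regions, one above the axis and one below. These regions and their targets have piecewise smooth boundaries without cusps, and the prescribed boundary maps are bi-Lipschitz. Tukia's theorem [20] states that every bi-Lipschitz embedding of the circle into the plane extends to a bi-Lipschitz homeomorphism of the plane. It therefore provides bi-Lipschitz extensions to both regions.

Gluing as in Lemma 5, we obtain a bi-Lipschitz homeomorphism $F$ with $F(\mathbb H)=W$. It satisfies (P1).

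*Step 5: the numbers $g_j$.* Let $v\ge0$ be superharmonic on $U$, with $v\ge1$ on $K$. Put $\tilde v=v\circ\psi$. By Steps 2 and 3, $\tilde v$ is superharmonic on the connected set
$$\big(Y\cap\{\epsilon/11<|z|<3/4\}\big)\ \cup\ \big(\mathbb H\cap\{1/4<|z|<1-\tfrac54h\}\big).$$
The preimage of $K$ under $x\mapsto-\epsilon/(4x)$ is the disc with diameter $[i\epsilon/10,i\epsilon/6]$. Hence $\tilde v\ge1$ on $\overline B(i\epsilon/8,\epsilon/50)$.

Apply (H1) in the fixed subset obtained by putting $h=1/100$ above. Then apply (H2) in discs of radius $1/10$ internally tangent to the circle $|z|=1-\frac54h$. We obtain
$$\tilde v\ge ch\qquad\text{on }\overline B\big((1-\tfrac74h)e^{i\theta_j},h/8\big).$$

In the coordinate $\zeta$ at $z_j$, this disc is $\overline B(3i/4,1/8)$, and $\tilde v$ is superharmonic on $Y\cap\{|\zeta|>\epsilon/7\}$. In the same coordinate, $A_j(K)$ corresponds to
$$\Psi_j^{-1}(\tfrac\epsilon8K)\subset\overline B(i\epsilon/4,\epsilon/15).$$
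Another application of (H1) gives $v\ge ch$ on $A_j(K)$. Thus (P2) holds with $g_j=ch$.

Finally, $\sum_jg_j^2r_j^{-t}\ge cNh^2r^{-t}$. By (11), (P3) holds when $r$ is small enough. ∎

### 3.4 Patterns in higher dimensions

For $d\ge3$, a segment has zero capacity. We can therefore lift small pieces of the boundary far into the domain, on stalks too thin to shield them.

**Lemma 8.** *For $d\ge3$ and every $t\in(0,1)$ there is a $t$-pattern in $\mathbb R^d$.*

*Proof.* Let $m$ be a large integer and $N=m^{d-1}$. Let $p_1,\dots,p_N$ be the points $(k/(4dm),0)$ with $k\in\{1,\dots,m\}^{d-1}$. Counting grid points by their distance gives
$$\sum_{i\ne j}|p_i-p_j|^{2-d}\le C_dN.\tag{12}$$
Define $r$ by $Nr^{d-2}=\theta$, where the small constant $\theta=\theta(d)$ is chosen below. Then $mr\to0$ as $m\to\infty$. Put
$$q_j=p_j+\tfrac12e_d,\qquad L_j=[p_j,q_j],\qquad A_j(x)=q_j+rx.$$
We write $x'$ for the projection of $x$ onto $\partial\mathbb H$.

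*Step 1: the map $F$.* Take a smooth function $\alpha\ge0$ that equals 1 within distance $3r$ of $\bigcup_jL_j$ and vanishes beyond distance $4r$. Let $F'$ be the time-one flow of $\frac12\alpha e_d$. It translates $B(p_j,3r)$ onto $B(q_j,3r)$.

Take a smooth $\beta\ge0$ that is positive exactly on $(0,\frac12-3r)$. Take also a smooth $\gamma\ge0$ that equals 1 on $[0,4r]$ and vanishes on $[5r,\infty)$. Let $F''$ be the time-$M$ flow of the horizontal field
$$-\beta(x_d)\sum_j\gamma(|x'-p_j|)\,(x'-p_j).$$

For large $m$, the map $F=F''\circ F'$ is a diffeomorphism equal to the identity outside $B_1$, and it satisfies (P1). The complement of $F(\mathbb H)$ is contained in
$$\{x_d\le0\}\cup\bigcup_j\big\{0\le x_d\le\tfrac12+4r,\ |x'-p_j|\le4re^{-M\beta(x_d)}\big\}.\tag{13}$$
The map $F'$ is increasing on vertical lines, and $F''$ is the identity for $x_d\ge\frac12-3r$. Hence $U$ contains the cylinders
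$$Z_j=\{|x'-p_j|<3r,\ r<x_d-\tfrac12<200r\}.$$

*Step 2: a barrier.* For $\eta>0$ define
$$b(x)=x_d-\frac1{16}-\sum_j\Big(\frac{6r}{|x-q_j|}\Big)^{d-2}-\eta\sum_j\int_{L_j}\frac{d\mathcal H^1(y)}{|x-y|^{d-2}}.$$
This function is harmonic off the segments $L_j$. It tends to $-\infty$ at them, because $d\ge3$.

Consider $K_j=\overline B(q_j+101re_d,r)\subset Z_j$. On $K_j$, the $j$th term of the first sum is at most $1/16$. By (12), the other terms add up to at most $C_d\theta$. We fix $\theta$ so that $C_d\theta\le1/16$. Given $m$, choose $\eta$ so that the last term is at most $1/16$ in absolute value on every $K_j$. Then $b\ge1/4$ on every $K_j$.

Let $O=\{x\in B_2:b(x)>0\}$. The compact set $\overline O$ is disjoint from $\{x_d\le1/16\}$, from the balls $\overline B(q_j,6r)$, and from the segments $L_j$. The function $\beta$ has a positive minimum on $[\frac1{16},\frac12-4r]$. So (13) shows that $\overline O\subset U$ once $M$ is large enough.

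*Step 3: the numbers $g_j$.* Let $v\ge0$ be superharmonic on $U$, with $v\ge1$ on $K$. At each point of $\partial O$, either $b=0$ or $|x|=2$. Since $b\le x_d$, (5) gives $v\ge c_0b$ on $\partial O$. By the minimum principle, $v\ge c_0/4$ on $K_j$.

Applying (H1) in $Z_j$ gives $v\ge g$ on $A_j(K)$, where $g>0$ depends only on $d$. Thus (P2) holds with $g_j=g$. Finally,
$$\sum_jg_j^2r^{d-2-t}=g^2\theta r^{-t}\ge1$$
for large $m$, which is (P3). ∎

### 3.5 Convergence rate

We now place the patterns on a face of the cube.

**Theorem 3.** *Let $d\ge2$.*

1. *For every $t>\tau_d$ there is a bi-Lipschitz homeomorphism $\Phi$ of $\mathbb R^d$ with the following property. On $\Omega=\Phi((0,1)^d)$, for $f=1$ and any $0\le w\le1$, there is $c>0$ such that*
$$\|u_\lambda^*-u^*\|_{H^1(\Omega)}\ge c\lambda^{-t/2},\qquad\|u_\lambda^*-u^*\|_{L^2(\Omega)}\ge c\lambda^{-t}\qquad\text{for all }\lambda\ge1.\tag{14}$$
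2. *There is a homeomorphism $\Phi$ of $\mathbb R^d$ such that $\Omega=\Phi((0,1)^d)$ has finite boundary measure and, for the same data, as $\lambda\to\infty$,*
$$\|u_\lambda^*-u^*\|_{H^1(\Omega)}=\lambda^{-\tau_d/2+o(1)},\qquad\|u_\lambda^*-u^*\|_{L^2(\Omega)}=\lambda^{-\tau_d+o(1)}.$$

*For $d=2$, these domains satisfy the hypotheses of Theorem 2.*

*Proof.* (1) Choose $t'\in(\tau_d,1)$. Choose $s\in(0,\tau)$ if $d=2$, and put $s=0$ if $d\ge3$. Taking both numbers close enough to $\tau_d$, we can arrange
$$t'+\frac{t'-s}{1-s}\le t.$$

Lemma 7 or Lemma 8 provides a $t'$-pattern. Take a ball $B(y,3\sigma)$, centred on the face $x_d=0$ of the cube, whose closure meets no other face. Define
$$\Phi(y+\sigma x)=y+\sigma F_\infty(x).$$
Then $\Omega$ lies in $\{0<x_1<1\}$ and carries the pattern. For $d=2$, it is a Jordan domain of finite perimeter and diameter less than 2. Therefore
$$c\lambda^{-t'}\le E(\lambda)\le C\lambda^{-s}\qquad\text{for all }\lambda\ge1.$$
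The lower bound is Lemma 6. The upper bound is Theorem 2 if $d=2$, and the monotonicity of $E$ if $d\ge3$.

By (6), $\|u_\lambda^*-u^*\|_{L^2(\Omega)}\ge|\Omega|^{-1/2}E(\lambda)$. This proves the $L^2$ bound in (14). It also proves the $H^1$ bound on every bounded range of $\lambda$.

For large $\lambda$, define $\mu$ by $C\mu^{1-s}=\frac c2\lambda^{1-t'}$. Then $1\le\mu\le\lambda$. Since $w\le1$, inequality (7) gives
$$\|u_\lambda^*-u^*\|_{H^1(\Omega)}^2\ge\frac\mu\lambda\cdot\frac c2\lambda^{-t'}=c'\lambda^{-t'-\frac{t'-s}{1-s}}\ge c'\lambda^{-t}.$$

(2) Take $t_k$-patterns with $t_k\downarrow\tau_d$, and let $\Lambda_k\ge1$ be the bi-Lipschitz constants of their limit maps. Perform the deformations of part (1) in disjoint balls $B(y_k,3\sigma_k)$ on the same face, with
$$\sum_k(\Lambda_k\sigma_k)^{d-1}<\infty.$$
Since $\sigma_k\to0$, the resulting map $\Phi$ is a homeomorphism. The summability condition gives $\mathcal H^{d-1}(\partial\Omega)<\infty$.

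The domain carries all the patterns, so the proof of part (1) gives (14) for every $t>\tau_d$. The matching upper bounds follow from Theorem 2 if $d=2$, and from Lemma 1 and $E(\lambda)\le E(1)$ if $d\ge3$. ∎

The same domains identify $\tau$. For its numerical lower bounds, and only for these, we use the following results.

- Hedenmalm and Shimorin [13] proved $B_{\mathcal S}(-1)\le0.403$.
- The preprint [3] proves $B_b(p)<p^2/4$ for $0<|p|<2$, where $B_b$ is the universal spectrum of bounded univalent functions. By Makarov [16], $B_b(p)=B_{\mathcal S}(p)$ for $p\le0$.

**Theorem 4.** *The number $\tau$ is the unique positive root of $B_{\mathcal S}(-\tau)=1-\tau$, and $0.35<\tau/2<0.46$. The bound of [3] gives in addition $\tau/2>\sqrt2-1$.*

*Proof.* Since $B_{\mathcal S}$ is convex and nonnegative and vanishes at 0, the function $t\mapsto B_{\mathcal S}(-t)+t$ is continuous and strictly increasing on $[0,\infty)$. By (4), it is at most 1 for $0<t<\tau$.

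Let $\tau<t<1$, and let $\Omega$ be a deformed square that carries a $t$-pattern. Fix $y\in\Omega$. The discs $A_\omega(K)$ are disjoint, and $\rho\le Cr_\omega$ on $A_\omega(K)$. Applying (10) to $G_y$ gives
$$[G_y]_t^2\ge c\sum_\omega g_\omega^2r_\omega^{-t}=\infty,$$
because by (P3) the words of each length contribute at least 1. By (8), the normalized Riemann map $\phi$ has $\int_{\mathbb D}\rho_\phi^{-t}=\infty$. Then (4) gives $B_{\mathcal S}(-t)+t\ge1$. This proves the first claim.

The upper bound for $\tau$ is Lemma 2. By convexity and [13], $1-\tau\le0.403\,\tau$, so $\tau>0.71$. By [3], $1-\tau<\tau^2/4$, so $\tau>2\sqrt2-2$. ∎

We finish with the consequence for the penalty parameter. In [9], the excess energy of the trained network is bounded by the sum of the approximation, statistical and optimization errors. The following statement applies to any trial function with small excess energy.

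**Corollary 1.** *Let $0<\varepsilon\le1$, and let $v\in V$, for example a $\mathrm{ReLU}^2$ network, satisfy $\mathcal L_\lambda(v)-\mathcal L_\lambda(u_\lambda^*)\le\varepsilon^2$.*

1. *Under the hypotheses of Theorem 2, if $0<t<\tau$, $\|f\|_{L^2(\Omega)}\le1$ and $\lambda\ge\varepsilon^{-2/t}$, then $\|v-u^*\|_{H^1(\Omega)}\le C_t\varepsilon$.*
2. *For $t>\tau_d$, on the domain and with the data of Theorem 3(1), the inequality $\|v-u^*\|_{H^1(\Omega)}\le\varepsilon$ implies $\lambda\ge c\,\varepsilon^{-2/t}$.*

*Proof.* By (1) and Lemma 1, $\|v-u_\lambda^*\|_{H^1(\Omega)}\le C\varepsilon$. Both claims follow from the triangle inequality and Theorems 2 and 3. ∎

## 4 Conclusions and Extensions

We have determined the worst-case exponent of the $H^1$ penalty error over bi-Lipschitz images of the cube. It is $\tau/2$ in the plane and zero in all higher dimensions. The planar exponent does not change when the class is enlarged to all bounded simply connected domains of finite boundary length. So the reduction to the cube in [9] does lose generality, and even the weaker rate $\lambda^{-1/2}$ needs a hypothesis on the boundary.

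Three questions remain open. First, we have not decided whether Theorem 2 holds at the endpoint $t=\tau$. Second, the bi-Lipschitz constants of our examples depend on $t$, and the optimal exponent for a prescribed constant is not determined here. Third, a sharp rate in the number of samples on these domains would also require new approximation and statistical bounds, since $u^*$ need not belong to $H^2(\Omega)$.

## Appendix A

### A.1 Proof of Lemma 1

By density we may assume that $v$ is Lipschitz. If $I\subset\Omega$ is a segment or circular arc of length at most $L$, with initial point $p\in\partial\Omega$, then
$$\int_Iv^2\le2L\,v(p)^2+2L^2\int_I|\nabla v|^2.\tag{15}$$
For every 1-Lipschitz map $\Pi:\mathbb R^d\to\mathbb R^{d-1}$, we also have [11, 2.10.11]
$$\int_{\mathbb R^{d-1}}\sum_{p\in\partial\Omega\cap\Pi^{-1}(s)}v(p)^2\,ds\le\int_{\partial\Omega}v^2\,d\mathcal H^{d-1}.\tag{16}$$

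For the first claim, apply (15) to the components of the sections of $\Omega$ by lines parallel to $e_1$, with $L=\operatorname{diam}\Omega$. Distinct components have distinct initial points. Sum over the components, integrate over the lines, and use (16) for the orthogonal projection.

For the second claim, let $r=1/\lambda$ and $y\in\partial\Omega$. Since $\Omega$ is simply connected, no circle centred at $y$ lies entirely in $\Omega$. Each circle of radius $s<2r$ therefore meets $\Omega$ in arcs of length at most $4\pi r$, with endpoints on $\partial\Omega$. Using (15), and (16) with $\Pi(x)=|x-y|$, we get
$$\int_{\Omega\cap B(y,2r)}v^2\le Cr^2\int_{\Omega\cap B(y,2r)}|\nabla v|^2+Cr\int_{\partial\Omega\cap B(y,2r)}v^2.$$
Let $y$ run over a maximal $r$-separated subset of $\partial\Omega$. The discs $B(y,2r)$ cover $\Omega_r$ and have bounded overlap. Summing gives $\int_{\Omega_r}v^2\le Cr^2\|v\|_\lambda^2$. ∎

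### A.2 Proof of Lemma 2

By (2), $M_t<\infty$ for $t<1/2$. For the upper bound we use the classical lacunary construction [19, Chapter 8], with constants that can be checked by hand. Define $\phi$ by $\phi(0)=0$ and
$$\log\phi'(z)=-\frac{10}9\sum_{k\ge0}z^{16^k}.$$

Becker's criterion [19, Theorem 1.11] states that $\phi$ is univalent if $(1-|z|^2)|z\phi''/\phi'|\le1$ on $\mathbb D$. For $|z|=e^{-s}$, the left side is at most $\frac{20}9J(s)$, where
$$J(s)=\sum_{k\in\mathbb Z}16^ks\,e^{-16^ks}.$$
Since $J(16s)=J(s)$, it suffices to show $J\le0.45$ on $[1/4,4]$. The terms with $k\le0$ add up to at most $j(s)=se^{-s}+s/15$. There are two cases.

- On $[1/4,1/2]$ we have $j<0.337$, and the terms with $k\ge1$ add up to less than $0.074$.
- On $[1/2,4]$ the terms with $k\ge1$ add up to less than $0.003$. The function $j$ is concave on $[0,2]$, and its tangent at $s=1.2$ shows that $j<0.447$ there. It is convex on $[2,4]$, with $j(2),j(4)<0.41$.

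Thus $\phi\in\mathcal S$. Put $t=0.919$ and $\alpha=10t/9$. Then
$$|\phi'(Re^{i\theta})|^{-t}=\prod_{k\ge0}\exp\big(\alpha R^{16^k}\cos16^k\theta\big).$$
All factors have nonnegative Fourier coefficients. The mean of the product is therefore at least the product of the means, which is $\prod_kI_0(\alpha R^{16^k})$. Here $I_0$ is the modified Bessel function.

Take $R=\exp(-16^{-n})$. Since $I_0\ge1$ and $\log I_0$ is 1-Lipschitz, this product is at least $cI_0(\alpha)^n$. Moreover, $I_0(\alpha)\ge1+\alpha^2/4>1.26>16^{1/12}$. Hence
$$\beta_\phi(-t)>\tfrac1{12}>1-t.$$
By (4), $M_t=\infty$, and so $\tau\le0.919$. ∎
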